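\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}}

\title{THE PRICE OF NO COORDINATION IN ACCELERATED DISTRIBUTED MULTI-AGENT OPTIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex composite optimization by agents that do not coordinate. An agent wakes at random times, reads a weighted sum of its neighbors' latest broadcasts, and changes only its own state. There are no clocks, counters or edge variables. Let $\kappa$ be the condition number of the costs and $1/\chi$ the spectral gap of the Laplacian $W$. We show that the time needed per digit of accuracy is $\widetilde\Theta(\sqrt{\kappa\chi}\,\vartheta^{1/3})$, where $\vartheta$ bounds the diagonal of $(W+I/\chi)^{-1/2}$. The upper bound is attained by a method that stores $\mathcal O(\log\chi)$ vectors, evaluates $\mathcal O(\sqrt\kappa)$ gradients per agent and digit, and converges from every initial state. On all regular and all bounded-degree graphs it matches the optimal synchronous complexity $\sqrt{\kappa\chi}$ up to logarithms of $\chi$. The lower bound holds in the worst case over networks with given $\chi$ and $\vartheta$, for methods that are linear on quadratic problems. Such methods may use any finite memory and exact local Newton or proximal steps.
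\end{abstract}

\section{Introduction}
Many tasks in learning, estimation and control ask a network of $m$ agents to solve
\begin{gather}
\underset{w\in\R^d}{\text{minimize}}\ \bigg\{\frac1m\sum_{i=1}^m f_i(w)+g(w)\bigg\},\label{prob}
\end{gather}
where the smooth and strongly convex cost $f_i$ is private to agent $i$, and the convex regularizer $g$ is known to all. For synchronous first-order methods and $g=0$, each digit of accuracy costs $\Theta(\sqrt{\kappa\chi})$ communication rounds and $\Theta(\sqrt\kappa)$ gradients per agent \cite{scaman,kovalev}.

Li, Voulgaris and Freris \cite{source} seek fast convergence with much less organization. In their L-BFGS--ADMM, a randomly activated agent reads a buffer of its neighbors' iterates, updates a few vectors of its own, and broadcasts once. Their analysis gives no accelerated rate, and it treats a variant with dual variables on the edges (see Section 2.2). We ask how fast a method with this architecture can be.

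The asynchronous methods in \cite{wei,arock,tian,vanelst} use edge variables or activate both ends of an edge together, and do not attain the accelerated complexity. Asynchronous decentralized gradient descent \cite{wu} needs neither, but is biased at a constant stepsize. Accelerated methods have been obtained from a shared schedule \cite{hendrikx} or from synchronized clocks \cite{even,dadao}. Without these, momentum is fragile: Chow, Frommer and Szyld \cite{chow} observe that the optimally tuned second-order Richardson iteration can fail when run asynchronously.

\noindent\textbf{Contributions}: (i) We give an uncoordinated method that solves (\ref{prob}) in time $\mathcal O(\sqrt{\kappa\chi}\,\vartheta^{1/3}\log^{3/2}\chi)$ per digit, with $\mathcal O(\sqrt\kappa)$ gradients per agent. The activation rates may be unequal and unknown, within a known ratio. (ii) We show that $\vartheta=\mathcal O(\log\chi)$ on every graph with comparable degrees, so that on these graphs the lack of coordination costs only logarithms. (iii) We prove a lower bound $\Omega(\sqrt{\kappa\chi}\,\vartheta^{1/3})$ for linear uncoordinated methods, over the whole range of $\vartheta$. In particular, over all weighted networks their complexity is $\widetilde\Theta(\sqrt\kappa\,\chi^{2/3})$, which is polynomially worse than the synchronous one.

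\section{Preliminaries}
\subsection{Problem formulation}
The agents are the vertices of a connected undirected graph with positive edge weights and Laplacian $W$. For $\chi\ge1$ and $1\le\vartheta\le\sqrt\chi$, we call $W$ \emph{$(\chi,\vartheta)$-admissible} if
\begin{gather}
W\preceq I,\qquad \lambda_2(W)\ge\frac1\chi,\qquad \max_i\big[(W+\chi^{-1}I)^{-1/2}\big]_{ii}\le\vartheta.\label{adm}
\end{gather}
The last condition always holds with $\vartheta=\sqrt\chi$. It holds with a small $\vartheta$ when no agent carries much of the mass of the slow eigenvectors.

Matrices of order $m$ act blockwise on stacked vectors in $\R^{md}$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1w$ for the stack of $m$ copies of $w$, and $\Pi$ for the orthogonal projection onto the range of $W$. The projection $D_i$ keeps the variables of agent $i$ and sets the others to zero.

\subsection{Uncoordinated methods}
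Agent $i$ wakes at the points of an independent Poisson process of rate $p_i\in[1,\bar p]$, and $\Omega=\mathrm{diag}(p_i)$. Thus one unit of time is comparable to one synchronous round. Agents observe neither the time nor the rates. As in the analyses of \cite{source,dadao}, messages arrive without delay. The notation $\lesssim$, $\gtrsim$, $\asymp$ hides constants that depend only on $\bar p$, and $C$ denotes such a constant.

In an \emph{uncoordinated method}, the state $s_i$ of agent $i$ is a fixed number of vectors in $\R^d$, one of which is its estimate $x_i$. On waking, the agent draws a fresh private coin $\omega$ from a fixed finite distribution and performs
\begin{gather}
s_i\leftarrow\mathcal T\big(s_i,(Ws)_i,\omega;f_i,g\big).\label{model}
\end{gather}
All agents use the same rule $\mathcal T$. It may depend on $m,d,\chi,\vartheta,\bar p$, on the convexity and smoothness constants, and on the agent's weighted degree $W_{ii}$.

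\head{Remark}: Convergence to the correct point is already an issue in this model. L-BFGS--ADMM replaces the edge multipliers by their sums $\phi_i$ at the agents. For $g=0$, every consensus vector $\mathbf 1w$ with $\phi_i=-\nabla f_i(w)$ is then stationary, and the minimizer is singled out by the identity $\sum_i\phi_i=0$. The edgewise updates analyzed in \cite[Theorem 1]{source} preserve this identity, but an update of one $\phi_i$ alone does not. The method below relies on no conserved quantity.

\section{Proposed Method}
Let the costs be $m_f$-strongly convex and $M_f$-smooth, and put $\kappa=M_f/m_f$ and $\sigma=\kappa^{-1/2}$. After dividing (\ref{prob}) by $\sqrt{m_fM_f}$, we may assume that $m_f=\sigma$ and $M_f=1/\sigma$. Then $\tilde f_i=f_i-\frac\sigma2|\cdot|^2$ is convex and $1/\sigma$-smooth.

Like ADMM, the method is a Douglas--Rachford splitting \cite{lions} into a network part and a local part. It acts on triples $u=(u^{(1)},u^{(2)},u^{(3)})\in(\R^{md})^3$, which encode the decision variable, a potential for the consensus constraint, and a subgradient of $g$. Let $L=\chi W$ and $S_k=(I+kL)^{-1}$. The network part is the linear map
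\begin{gather}
Ju=\Big(\tfrac13(2o_1-o_2),\ \tfrac13(2o_2-o_1),\ \tfrac12(u^{(3)}+o_3)\Big),\label{J}\\
o_1=S_4(2u^{(1)}+u^{(2)}),\qquad o_2=S_1(u^{(1)}+2u^{(2)}),\qquad o_3=S_1u^{(3)}.\nonumber
\end{gather}

\head{Lemma 1}. Let $\bar u=Ju$ and $n=u-\bar u$. Then
\begin{gather}
n^{(1)}=L(5\bar u^{(1)}+2\bar u^{(2)}),\qquad n^{(2)}=-2L\bar u^{(1)},\qquad n^{(3)}=\tfrac12(I-S_1)u^{(3)},\label{n}
\end{gather}
and these relations determine $\bar u$. Moreover, $\ip{\bar u}{n}\ge\frac3{16}|\Pi u^{(3)}|^2$ and $\|2J-I\|\le1$.

\medskip
The first two components of $J$ form the resolvent of a proportional-integral consensus operator \cite{wang}. The gains $5$ and $2$ make it split into the two symmetric resolvents $S_1$ and $S_4$.

The agents cannot evaluate these resolvents, so they track them with Algorithm 1. A tracker with input $u\in\R^{md}$ and parameter $\nu$ has a position $a$ and $c$ momentum vectors $v_1,\dots,v_c$. Its equilibrium is $a=(I+W/\nu)^{-1}u$, $v_j=0$. We set
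\begin{gather}
h=\frac1{\vartheta^{2/3}\log_2^3(2\chi)},\qquad \gamma=\sqrt{h/\chi},\qquad c=1+\lfloor\log_2(1/\gamma)\rfloor,\qquad \gamma_j=2^{j-1}\gamma.\label{par}
\end{gather}
Summing momenta with different frictions is the aggregated momentum of Lucas et al.\ \cite{lucas}.

\begin{algorithm}[t]
\caption{Tracker update at agent $i$}
\textbf{Input}: local input $u_i$, parameter $\nu$, stepsize $\eta'$
\begin{algorithmic}[1]
\State $\rho\leftarrow(Wa)_i+\nu(a_i-u_i)$
\State $a_i\leftarrow a_i+\eta'\big(\sum_{j=1}^cv_{j,i}-\rho\big)$
\State $v_{j,i}\leftarrow v_{j,i}-\eta'(\gamma_jv_{j,i}+h\rho)$ for $j=1,\dots,c$
\State Broadcast $a_i$
\end{algorithmic}
\end{algorithm}

\head{Remark}: The following heuristic explains the exponent $1/3$. An agent that wakes early is displaced by about its velocity. This creates a residual, which kicks the momentum with gain $h$. A kick at agent $i$ excites each eigenvector of $W$ in proportion to its $i$-th entry. With friction on all time scales, the mode of eigenvalue $\lambda$ dies out after about one period, $(h\lambda)^{-1/2}$. Up to logarithms, the variance gain around this loop is $h^{3/2}\vartheta$. Keeping it below one limits the rate $\sqrt{h/\chi}$ to $\chi^{-1/2}\vartheta^{-1/3}$.

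\medskip
Algorithm 2 is the complete method. The trackers for $o_1,o_2,o_3$ have the respective inputs and parameters
\[
\big(2u^{(1)}+u^{(2)},\tfrac1{4\chi}\big),\qquad\big(u^{(1)}+2u^{(2)},\tfrac1\chi\big),\qquad\big(u^{(3)},\tfrac1\chi\big).
\]
Each runs in two copies $l=1,2$, with stepsizes $l\eta$ and positions $a^{k,l}$. The Richardson extrapolation in line 4 cancels their lag to first order, so the tracking accuracy need not depend on $\kappa$. The slowly moving gradient point $y_i$ follows the primal-dual view of acceleration of Lan and Zhou \cite{lan}. An activation costs $\mathcal O(cd)$ operations and either one broadcast of six vectors, or one gradient and one proximal map.

\begin{algorithm}[t]
\caption{Uncoordinated accelerated splitting: one activation of agent $i$}
\textbf{State}: $u_i$, $x_i$, $y_i$ and six trackers, with arbitrary initial values. Let $\tau=(3+\sigma)/(2+\sigma)$.
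\begin{algorithmic}[1]
\If{a private coin with success probability $1/(1+\gamma)$ succeeds} \Comment{tracking step}
\State Apply Algorithm 1 to each of the six trackers
\Else \Comment{local step}
\State Compute $z_i$ from (\ref{J}), with $2a_i^{k,2}-a_i^{k,1}$ in place of $o_{k,i}$
\State $q\leftarrow2z_i-u_i$, \quad $\zeta\leftarrow\big(q^{(1)}+x_i-\nabla\tilde f_i(y_i)\big)/(2+\sigma)$
\State $\theta_i\leftarrow\mathbf{prox}_{\tau g}(q^{(3)}+\zeta)$, \quad $\lambda_i\leftarrow(q^{(3)}+\zeta-\theta_i)/\tau$, \quad $w_i\leftarrow\zeta-\lambda_i/(2+\sigma)$
\State $\hat u_i\leftarrow(w_i,q^{(2)},\lambda_i)$, \quad $u_i\leftarrow u_i+\epsilon(\hat u_i-z_i)$
\State $x_i^+\leftarrow x_i+\epsilon(w_i-x_i)$
\State $y_i\leftarrow\big(y_i+\epsilon\sigma(x_i^++w_i-x_i)\big)/(1+\epsilon\sigma)$, \quad $x_i\leftarrow x_i^+$
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
\noindent\textit{Assumption 1}. Each $f_i$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient, where $m_f>0$. The function $g:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex.

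\medskip
Let $w^\star$ be the solution of (\ref{prob}). We first consider one tracker. Denote its equilibrium by $Eu$ and its deviation from equilibrium by $\xi$. With $H=W+\nu I$, Algorithm 1 adds $\eta'D_iM\xi$ to the state, where
\[
M(a,v_1,\dots,v_c)=\Big(\sum_jv_j-Ha,\ -\gamma_1v_1-hHa,\ \dots,\ -\gamma_cv_c-hHa\Big).
\]
The next lemma provides a norm in which the mean dynamics dissipates more than the random activations inject.

\head{Lemma 2}. Let $W$ be $(\chi,\vartheta)$-admissible and $\nu\in\{\frac1\chi,\frac1{4\chi}\}$. There is an inner product $\ip\cdot\cdot_P$ such that, for all $\xi=(a,v_1,\dots,v_c)$ and all $u$,
\begin{gather}
-\ip{\xi}{\Omega M\xi}_P\gtrsim\gamma|\xi|_P^2+\sum_i|D_iM\xi|_P^2,\qquad |a|\lesssim|\xi|_P,\qquad|Eu|_P\lesssim|u|.\label{track}
\end{gather}
\textit{Proof}: See the Appendix.

\head{Theorem 1}. Let Assumption 1 hold and let $W$ be $(\chi,\vartheta)$-admissible. There are $\eta,\epsilon,C>0$, depending only on $\bar p$, such that Algorithm 2 started at zero satisfies, at every time $t\ge0$,
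\begin{gather*}
\E\sum_{i=1}^m|x_i^t-w^\star|^2\le CR^2\exp\bigg(-\frac{t}{C\sqrt{\kappa\chi}\,\vartheta^{1/3}\log_2^{3/2}(2\chi)}\bigg),
\end{gather*}
where $R^2=\kappa m|w^\star|^2+\sum_i|\nabla f_i(w^\star)|^2/(m_fM_f)$. From any other initial state, the bound holds with another finite $R$. For $\varepsilon\le1/2$, each agent uses $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ gradients and proximal maps in expectation before the bound reaches $\varepsilon R^2$.

\noindent\textit{Proof}: See the Appendix.

\head{Corollary 1}. Take any connected unweighted graph with Laplacian $L_s$ and degree ratio $\varrho=d_{\max}/d_{\min}$. Let $W=L_s/(2d_{\max})$ and $\chi=1/\lambda_2(W)$. Then one can take $\vartheta=\mathcal O(\sqrt\varrho\log(2\chi))$, and the time per digit of Algorithm 2 is
\[
\mathcal O\big(\varrho^{1/6}\sqrt{\kappa\chi}\,\log^{11/6}(2\chi)\big).
\]
\textit{Proof}: See the Appendix.

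\section{Lower bound}
Suppose that $g=0$ and $f_i(w)=\frac12w^\top Q_iw-q_i^\top w$. We call an uncoordinated method \emph{linear} if, on such problems, (\ref{model}) takes the form
\begin{gather}
s_i\leftarrow s_i+A^\omega(Q_i)s_i+B^\omega(Q_i)(Ws)_i+F^\omega(Q_i)q_i,\label{lin}
\end{gather}
where each $d\times d$ block of the coefficients is a matrix function of $Q_i$. The functions and the number of stored vectors are arbitrary. This permits gradient steps, local Newton steps, exact proximal steps, and any linear momentum scheme with finite memory. Algorithm 2 is linear. The class is an asynchronous counterpart of the stationary linear methods of \cite{scli}.

\head{Theorem 2}. Let $\kappa\ge36$ and $2\le\vartheta\le\sqrt\chi$. Take $d=2$, $m_f=1$, $M_f=\kappa$ and $p_i=1$. There is a number of agents $m\le12\sqrt\chi/\vartheta$ for which the following holds. Suppose that, for some finite $K$ and $T$, a linear uncoordinated method started at zero satisfies
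\begin{gather}
\E\sum_i|x_i^t-w^\star|^2\le Ke^{-t/T}\sum_i|q_i|^2\label{hyp}
\end{gather}
for all $t\ge0$, all $(\chi,\vartheta)$-admissible networks of $m$ agents, and all quadratic costs obeying Assumption 1. Then, for an absolute constant $c_0>0$,
\[
T\ge c_0\sqrt{\kappa\chi}\,\vartheta^{1/3}.
\]
\textit{Proof}: See the Appendix.

\medskip
The constant $K$ may depend on the method and on all parameters, and only the estimates are assumed to converge. Theorems 1 and 2 therefore determine the best $T$ in this class up to the factor $\log^{3/2}(2\chi)$. As in \cite{arjevani,scaman}, the hard costs force about $\sqrt\kappa$ exchanges per digit between two groups of agents. The new step shows that stability under random activations forces each exchange to take time $\Omega(\sqrt\chi\,\vartheta^{1/3})$, even though the two groups are adjacent.

\head{Remark}: Theorem 2 is a worst-case statement over weighted networks, and does not claim optimality on each individual network. It covers the local Newton step that L-BFGS approximates. It does not cover L-BFGS itself, whose coefficients depend on the iterates, or nonlinear rules that build a synchronizer \cite{awerbuch}. We do not know whether the logarithms in the time and memory of Algorithm 2 are necessary.

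\section{Appendix}
We treat the tracker first, then the splitting, and finally the lower bound. Auxiliary notation is local to each of these three parts.

\head{Proof of Lemma 1}: By (\ref{J}), $2\bar u^{(1)}+\bar u^{(2)}=o_1$ and $\bar u^{(1)}+2\bar u^{(2)}=o_2$. The definitions of $o_1,o_2$ are thus equivalent to
\[
2n^{(1)}+n^{(2)}=4L(2\bar u^{(1)}+\bar u^{(2)}),\qquad n^{(1)}+2n^{(2)}=L(\bar u^{(1)}+2\bar u^{(2)}),
\]
and hence to the first two relations in (\ref{n}). The third is immediate. It follows that
\[
\ip{\bar u}n=5\ip{\bar u^{(1)}}{L\bar u^{(1)}}+\tfrac14\ip{u^{(3)}}{(I-S_1^2)u^{(3)}}.
\]
On the range of $\Pi$ we have $0\preceq S_1\preceq I/2$, which gives the inequality. Finally, $|\bar u-n|^2=|u|^2-4\ip{\bar u}n\le|u|^2$. \QEDB

\subsection{The tracker}
The tracker acts on each coordinate separately, so we take $d=1$. From (\ref{adm}) and (\ref{par}),
\begin{gather}
\tfrac1{4\chi}I\preceq H\preceq2I,\quad [H^{-1/2}]_{ii}\le2\vartheta,\quad \gamma\lesssim h\le1,\quad \tfrac12<\gamma_c\le1,\quad hc^3\lesssim1,\quad h^{3/2}c^4\vartheta\lesssim1.\label{facts}
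\end{gather}
Here we used $h\ge\chi^{-1/3}\log_2^{-3}(2\chi)\gtrsim1/\chi$, which also gives $c\lesssim\log_2(2\chi)$. For $\xi=(a,v_1,\dots,v_c)$, define
\[
v=\sum_jv_j,\qquad\mathcal E=a^\top Ha+\frac1h\sum_j|v_j|^2,\qquad\mathcal D=|Ha|^2+\frac1h\sum_j\gamma_j|v_j|^2.
\]
Since $\sum_j1/\gamma_j\le2/\gamma$, the Cauchy--Schwarz inequality gives
\begin{gather}
\gamma|v|^2\le2h\mathcal D.\label{vD}
\end{gather}

\head{Lemma 3}. For every sufficiently small constant $\delta>0$, the solutions of $\dot\xi=\Omega M\xi$ satisfy
\[
\int_0^\infty e^{2\delta\gamma t}\,\mathcal D(\xi(t))\,dt\lesssim\mathcal E(\xi(0)).
\]

\head{Proof of Lemma 3}: The terms $\ip{Ha}{\Omega v}$ cancel in $\dot{\mathcal E}$, so $\dot{\mathcal E}\le-2\mathcal D$. Let $X=\frac\gamma h\ip a{\Omega^{-1}v_1}$. As $\gamma^2|a|^2/h\le4a^\top Ha$, we have $|X|\le\mathcal E$. By the same bound, (\ref{vD}) and $\gamma\lesssim h$,
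\[
\dot X=\tfrac\gamma h\ip{v-Ha}{v_1}-\tfrac{\gamma^2}h\ip a{v_1}-\gamma a^\top Ha\le C\mathcal D-\tfrac\gamma2a^\top Ha.
\]
Adding a small constant multiple of $X$ to $\mathcal E$ yields $\mathcal E'\asymp\mathcal E$ with $-\dot{\mathcal E}'\gtrsim\mathcal D+\gamma\mathcal E'$. Now integrate the derivative of $e^{2\delta\gamma t}\mathcal E'$. \QEDB

\medskip
The bound (\ref{vD}) is too weak for a perturbation at a single agent. We improve it in the frequency domain. For $s=-\delta\gamma+\mathrm i\omega$ with $\omega\ge0$, define the diagonal matrices
\[
Y_1=h\sum_j\Omega(sI+\gamma_j\Omega)^{-1},\qquad Y=\Omega(I+Y_1),\qquad Z=sY^{-1},
\]
and let $\mu=\|Y\|$ and $\mu_1=\|Y_1\|$.

\head{Lemma 4}. For every sufficiently small constant $\delta>0$ and every $i$,
\begin{gather}
|Y_{ii}|\asymp\mu\gtrsim1+\frac h{\omega+\gamma},\qquad\mu_1\lesssim\min\Big\{\mu,\frac{hc}{\omega+\gamma}\Big\}.\label{Y}
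\end{gather}
Moreover, $Z+H$ is invertible, and $S=Z(Z+H)^{-1}$ satisfies
\begin{gather}
|Se_i|^2\lesssim c^2(\omega+\gamma)^2\big[\big((\omega+\gamma)^2I+hH\big)^{-1}\big]_{ii}\le c^2.\label{S}
\end{gather}

\head{Proof of Lemma 4}: For $\delta\le1/2$ we have $\gamma_jp_i-\delta\gamma\asymp\gamma_j$. Hence
\[
\mathrm{Re}\,Y_{ii}\asymp1+\sum_j\frac{h\gamma_j}{\gamma_j^2+\omega^2},\qquad-\mathrm{Im}\,Y_{ii}\asymp\sum_j\frac{h\omega}{\gamma_j^2+\omega^2}.
\]
If $\omega\le1$, some $\gamma_j$ is comparable to $\omega+\gamma$, so $\mathrm{Re}\,Y_{ii}\gtrsim1+h/(\omega+\gamma)$. For $\omega>1$ this follows from $h\le1$. Each summand of $Y_1$ has positive real part and norm $\lesssim h/(\omega+\gamma)$. This proves (\ref{Y}). Comparing also the two sums term by term, we get
\[
\mu\lesssim\Gamma\,\mathrm{Re}\,Y_{ii},\qquad\Gamma:=\min\{c,\,1+\omega/\gamma\}.
\]

Fix $y\in\mathbb C^m$ and put $N=|y^*(\mathrm i\omega Y^{-1}+H)y|$. The imaginary part of $\mathrm i\omega/Y_{ii}$ is $\omega\,\mathrm{Re}\,Y_{ii}/|Y_{ii}|^2$. Therefore
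\[
\tfrac\omega\mu|y|^2\lesssim\Gamma N,\qquad y^*Hy\le N+C\tfrac\omega\mu|y|^2\lesssim\Gamma N.
\]
We claim that $\frac\gamma\mu|y|^2\lesssim N$. For $\omega\ge\gamma$ this follows from the first bound and $\Gamma\le2\omega/\gamma$. For $\omega<\gamma$ it follows from the second, because then $\Gamma\le2$ and $\gamma/\mu\lesssim\gamma^2/h=1/\chi$.

Since $Z=\mathrm i\omega Y^{-1}-\delta\gamma Y^{-1}$, the claim gives $|y^*(Z+H)y|\ge N/2$ for small $\delta$. With $z=(\omega+\gamma)/\mu$, we conclude that
\[
y^*(zI+H)y\lesssim c\,|y^*(Z+H)y|.
\]
Thus $Z+H$ is invertible. For $y=(Z+H)^{-1}e_i$ the right side is $c|y_i|$, and Cauchy--Schwarz gives $y^*(zI+H)y\lesssim c^2[(zI+H)^{-1}]_{ii}$. Hence
\[
|Se_i|^2\lesssim z^2|y|^2\lesssim c^2\big[z(zI+H)^{-1}\big]_{ii}.
\]
The last expression increases with $z$, and $z\lesssim(\omega+\gamma)^2/h$ by (\ref{Y}). \QEDB

\head{Proof of Lemma 2}: Fix $\delta$ such that Lemma 4 holds, and Lemma 3 holds for $2\delta$. For the solution of $\dot\xi=\Omega M\xi$ starting at $\xi$, let
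\[
\mathcal P(\xi)=\int_0^\infty e^{2\delta\gamma t}\big(\mathcal D+|v|^2\big)\,dt,\qquad|\xi|_P^2=\mathcal P(\xi)/\gamma.
\]
This is a positive definite quadratic form. Differentiating along the flow gives
\begin{gather}
-2\ip\xi{\Omega M\xi}_P=2\delta\gamma|\xi|_P^2+(\mathcal D+|v|^2)/\gamma.\label{lyap}
\end{gather}
From $a(0)=-\int_0^\infty\Omega(v-Ha)\,dt$ and Cauchy--Schwarz, $|a|\lesssim|\xi|_P$. By Lemma 3 and (\ref{vD}), $\mathcal P\lesssim(h/\gamma)\mathcal E$. Since $\mathcal E(Eu)=\nu^2u^\top H^{-1}u\le|u|^2/\chi$, we get $|Eu|_P\lesssim|u|$.

It remains to show that $\sum_i\mathcal P(D_iM\xi)\lesssim\mathcal D+|v|^2$. Let $f=\sum_j(sI+\gamma_j\Omega)^{-1}v_j(0)$. The Laplace transforms of the flow satisfy $\hat v=f-Y_1H\hat a$ and $(Z+H)\hat a=Y^{-1}(a(0)+\Omega f)$, so
\[
\hat v=(I+Y_1S)(I+Y_1)^{-1}f-Y_1(I-S)Y^{-1}a(0).
\]
For an initial state supported at agent $i$, this gives
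\[
|\hat v|\lesssim\big(1+\mu_1|Se_i|\big)\frac{|f|}\mu+\big(1+|Se_i|\big)\frac{\mu_1}\mu|a(0)|.
\]
Also $\mu_1/\mu\lesssim\min\{1,hc/\omega\}$, so $\int_0^\infty(\mu_1/\mu)^2d\omega\lesssim hc$. By Lemma 3 and Plancherel's theorem, $\mathcal P\lesssim\mathcal E+\int_0^\infty|\hat v|^2d\omega$. We apply this to three initial states.
\begin{itemize}
\item Let $\mathsf a_i$ have $a=e_i$ and no momentum. Then $|\hat v|\lesssim c\mu_1/\mu$, so $\mathcal P(\mathsf a_i)\lesssim1+hc^3\lesssim1$.
\item Let $\mathsf v_{j,i}$ have $v_j=e_i$ and all else zero. Then $|\hat v|\lesssim c/(\omega+\gamma_j)$, so $\mathcal P(\mathsf v_{j,i})\lesssim1/h+c^2/\gamma_j$. Hence $h\sum_j\gamma_j\mathcal P(\mathsf v_{j,i})\lesssim1+hc^3\lesssim1$.
\item Let $\mathsf g_i=h\sum_j\mathsf v_{j,i}$. Then $\mathcal E=hc$ and $|f|\le\mu_1$, so $|\hat v|\lesssim\mu_1/\mu+\mu_1|Se_i|$. By (\ref{Y}), (\ref{S}) and (\ref{facts}),
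\[
\mathcal P(\mathsf g_i)\lesssim hc+h^2c^4\int_0^\infty\big[(\omega^2I+hH)^{-1}\big]_{ii}\,d\omega=hc+\tfrac\pi2h^{3/2}c^4[H^{-1/2}]_{ii}\lesssim1.
\]
\end{itemize}
Now $D_iM\xi=(v-Ha)_i\mathsf a_i-(Ha)_i\mathsf g_i-\sum_j\gamma_jv_{j,i}\mathsf v_{j,i}$. The triangle and Cauchy--Schwarz inequalities give
\[
\mathcal P(D_iM\xi)\lesssim(v-Ha)_i^2+(Ha)_i^2+\frac1h\sum_j\gamma_jv_{j,i}^2.
\]
Sum over $i$ and use (\ref{lyap}). \QEDB

\subsection{The splitting}
Let $\mathcal L$ be $1+\gamma$ times the generator of Algorithm 2. Under $\mathcal L$, agent $i$ makes tracking steps at rate $p_i$ and local steps at rate $\gamma p_i$. We regard $z,\theta,\lambda,w,\hat u$ as functions of the current state, defined at all agents by lines 4--7, and put
\[
r=\hat u-z,\qquad e=z-Ju,\qquad\beta=2z-u-\hat u.
\]
Lines 5--7 say that $\lambda_i\in\partial g(\theta_i)$ and
\begin{gather}
\beta_i=\big(\sigma w_i+\nabla\tilde f_i(y_i)+w_i-x_i+\lambda_i,\ \ 0,\ \ \theta_i-w_i\big).\label{beta}
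\end{gather}

Optimality gives $\lambda^\star:=-\frac1m\sum_i\nabla f_i(w^\star)\in\partial g(w^\star)$. The equations $2(L\phi)_i=-\nabla f_i(w^\star)-\lambda^\star$ determine $\phi$ up to a consensus vector. For each solution $\phi$, set
\[
u^\star=(\mathbf 1w^\star+2L\phi,\ \phi,\ \mathbf 1\lambda^\star).
\]
By Lemma 1, $Ju^\star=(\mathbf 1w^\star,\phi,\mathbf 1\lambda^\star)$. Relation (\ref{beta}) then holds at the reference point $u=u^\star$, $z=\hat u=Ju^\star$, $x=y=w=\theta=\mathbf 1w^\star$, $\lambda=\mathbf 1\lambda^\star$.

Given $u$, choose the $u^\star$ that minimizes $\sum_i|u_i-u_i^\star|^2/p_i$. \emph{From now on, all variables denote deviations from this reference point.} The deviation $u$ is an affine function of the stored $u$, whose linear part has norm at most $\sqrt{\bar p}$. Define
\begin{gather*}
\Phi_i(y_i)=\tilde f_i(w^\star+y_i)-\tilde f_i(w^\star)-\ip{\nabla\tilde f_i(w^\star)}{y_i},\qquad G_i=\nabla\Phi_i(y_i),\\
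\Psi_i=(\sigma^{-1}+\epsilon)\Phi_i-\epsilon\ip{G_i}{x_i}+\tfrac12|x_i|^2.
\end{gather*}
We take $\epsilon\le1/2$. Since $|G_i|^2\le2\Phi_i/\sigma$, we have $\Psi_i\asymp\Phi_i/\sigma+|x_i|^2$.

\head{Lemma 5}. A local step of agent $i$ satisfies
\[
\Psi_i^+-\Psi_i\le\epsilon\big(\ip{w_i}{G_i+w_i-x_i}-\Phi_i-\tfrac12|w_i-x_i|^2\big).
\]

\head{Proof of Lemma 5}: We omit $i$. Convexity and smoothness give $\Phi^+-\Phi\le\ip{G^+}{y^+-y}-\frac\sigma2|G^+-G|^2$ and $\ip{G^+}{y^+}\ge\Phi^+$. Since $y^+-y=\epsilon\sigma(x^++w-x-y^+)$,
\begin{align*}
(\sigma^{-1}+\epsilon)(\Phi^+-\Phi)-\epsilon\ip{G^+}{x^+}+\epsilon\ip Gx
&\le\epsilon\ip Gw-\epsilon\Phi+\epsilon\ip{G^+-G}{w-x}-\tfrac12|G^+-G|^2\\
&\le\epsilon\ip Gw-\epsilon\Phi+\tfrac{\epsilon^2}2|w-x|^2.
\end{align*}
Add the identity $\frac12|x^+|^2-\frac12|x|^2=\epsilon\ip w{w-x}-(\epsilon-\frac{\epsilon^2}2)|w-x|^2$. \QEDB

\head{Lemma 6}. Define
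\[
V_0=\sum_i\frac{\frac12|u_i|^2+\Psi_i}{p_i},\qquad\Delta=|r|^2+|w-x|^2+|\Pi u^{(3)}|^2+\sigma|w|^2+\sum_i\Phi_i.
\]
Then
\begin{gather}
\mathcal LV_0\le\gamma\epsilon\big(-\tfrac18\Delta+\ip{(2J-I)u}e+|e|^2\big),\qquad\sigma V_0\lesssim\Delta+|e|^2.\label{V0}
\end{gather}

\head{Proof of Lemma 6}: Tracking steps do not change $V_0$. Keeping $u^\star$ fixed during a local step can only overestimate its new value. So the terms $\frac12|u_i|^2/p_i$ contribute at most $\gamma\epsilon(\ip ur+\frac\epsilon2|r|^2)$ to $\mathcal LV_0$. From $\hat u=z+r$, $\beta=-(u-z)-r$ and $z=Ju+e$,
\begin{align*}
\ip ur&=-|r|^2-\ip{\hat u}\beta-\ip z{u-z}\\
&=-|r|^2-\ip{\hat u}\beta-\ip{Ju}{u-Ju}+\ip{(2J-I)u}e+|e|^2.
\end{align*}
Monotonicity of $\partial g$ gives $\ip\lambda\theta\ge0$. Hence, by (\ref{beta}), $\ip{\hat u}\beta\ge\sigma|w|^2+\ip w{G+w-x}$. Lemmas 1 and 5 now give the first inequality.

For the second, call a vector \emph{controlled} if its squared norm is $\lesssim(\Delta+|e|^2)/\sigma$. The vectors $r,e,w,x,G,\Pi u^{(3)}$ are controlled. With $\bar u=Ju$ and $n=u-\bar u$, we have
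\[
\bar u=\hat u-r-e,\qquad n=-\beta-r+e.
\]
So $\bar u^{(1)}$, $\bar u^{(3)}-\lambda$, $n^{(1)}+\lambda$ and $n^{(2)}$ are controlled, and so is $n^{(3)}$ by (\ref{n}). Adding, $u^{(3)}+n^{(1)}$ is controlled. Since $n^{(1)}$ lies in the range of $\Pi$, this controls $(I-\Pi)u^{(3)}$. It follows that $u^{(3)}$, $n^{(1)}$ and $u^{(1)}=\bar u^{(1)}+n^{(1)}$ are controlled.

Finally, $L\succeq\Pi$ and (\ref{n}) give $|\Pi(5\bar u^{(1)}+2\bar u^{(2)})|\le|n^{(1)}|$. This controls $\Pi\bar u^{(2)}$, and hence $\Pi u^{(2)}$. By the choice of $u^\star$, $\sum_i|u_i|^2/p_i\le|u^{(1)}|^2+|\Pi u^{(2)}|^2+|u^{(3)}|^2$. Together with $\Psi_i\lesssim\Phi_i/\sigma+|x_i|^2$, this proves the claim. \QEDB

\head{Proof of Theorem 1}: Stack the deviations of the three trackers with stepsize $l\eta$ into $\xi_l$, for $l=1,2$. Extend $M$, $E$ and $|\cdot|_P$ accordingly, so that (\ref{track}) still holds. Then
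\[
e=O(2\xi_2-\xi_1)
\]
for a linear map $O$ with $|O\xi|\lesssim|\xi|_P$. Let $V_1=|\xi_1|_P^2+|\xi_2|_P^2$, so that $|e|^2\lesssim V_1$.

The tracking steps contribute
\[
\sum_l\Big(2l\eta\ip{\xi_l}{\Omega M\xi_l}_P+l^2\eta^2\sum_ip_i|D_iM\xi_l|_P^2\Big)
\]
to $\mathcal LV_1$. By (\ref{track}), we can fix a constant $\eta$ so that this is at most $-2c_1\gamma V_1$, for a constant $c_1>0$. A local step of agent $i$ changes each $\xi_l$ by $-\epsilon ED_ir$. These steps contribute at most $C\gamma(\epsilon|r|\sqrt{V_1}+\epsilon^2|r|^2)$. Thus
\begin{gather}
\mathcal LV_1\le-c_1\gamma V_1+C\gamma\epsilon^2\Delta.\label{V1}
\end{gather}

The term of (\ref{V0}) that is linear in $e$ cannot be absorbed without a loss in $\kappa$. We cancel it with a corrector, in the manner of the virtual iterates used for error feedback \cite{stich}. By (\ref{track}), $|(\Omega M)^{-1}\xi|_P\lesssim|\xi|_P/\gamma$. Define
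\[
\psi=-\eta^{-1}O(\Omega M)^{-1}(\xi_2-\xi_1),\qquad V_2=\gamma\epsilon\ip{(2J-I)u}\psi.
\]
Then $|\psi|\lesssim\sqrt{V_1}/\gamma$ and $|V_2|\lesssim\epsilon(V_0+V_1)$. The two copies have the same equilibrium, so local steps leave $\xi_2-\xi_1$ unchanged. Tracking steps give it the drift $\eta\Omega M(2\xi_2-\xi_1)$. Hence $\mathcal L\psi=-e$. Moreover $|\mathcal Lu|\lesssim\gamma\epsilon|r|$, and $u$ and $\psi$ never jump together. Therefore
\begin{gather}
\mathcal LV_2\le-\gamma\epsilon\ip{(2J-I)u}e+C\gamma\epsilon^2(\Delta+V_1).\label{V2}
\end{gather}

Let $V=V_0+V_1+V_2$. For a small constant $\epsilon$ we have $V\asymp V_0+V_1$, and (\ref{V0})--(\ref{V2}) give
\[
\mathcal LV\le-\tfrac{\gamma\epsilon}{16}(\Delta+V_1)\le-\gamma\sigma V/C.
\]
The total jump rate is constant, so iterating over the jumps yields $\E V^t\le e^{-\gamma\sigma t/(2C)}V^0$. This is the stated rate, by (\ref{par}), and $|x|^2\lesssim V$.

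At the zero state, $V_1=V_2=0$. The choice $\phi=\Pi\phi$, for which $|\phi|\le|L\phi|$, shows that $V_0\lesssim R^2$. Finally, an agent makes at most $\bar p\gamma t$ local steps in expectation by time $t$, which gives the gradient count. \QEDB

\head{Proof of Corollary 1}: We use the spectral embedding argument of Lyons and Oveis Gharan \cite{lyons}. Fix $i$, and let $\mu=\mu(\lambda)$ be the squared norm of the projection of $e_i$ onto the eigenspaces of $W$ with eigenvalues at most $\lambda$. The normalized projection $y$ has $y_i=\sqrt\mu$ and $y^\top Wy\le\lambda$. The set $U=\{j:y_j>y_i/2\}$ has at most $4/\mu$ elements. There are three cases.

If $U$ contains all vertices, then $\mu\le4/m$. If more than half of the neighbors of $i$ lie outside $U$, then $\lambda\ge\mu/(16\varrho)$. Otherwise, take a shortest path from $i$ to the complement of $U$, of length $k$. Its first $k-1$ vertices have all their neighbors in $U$, and no vertex is adjacent to more than three of them. Hence $kd_{\min}\le6|U|$; for $k=1$ this holds because half of the neighbors of $i$ lie in $U$. Cauchy--Schwarz along the path gives $\lambda\ge\mu/(8kd_{\max})\ge\mu^2/(192\varrho)$.

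The same counting bounds the diameter by $3m/d_{\min}$, so $\lambda_2(W)\ge1/(6\varrho m^2)$. In all cases, therefore, $\mu(\lambda)\le14\sqrt{\varrho\lambda}$ for $\lambda\ge1/\chi$. The interval $[0,1/\chi]$ and each subsequent dyadic interval contribute $\mathcal O(\sqrt\varrho)$ to the diagonal entry in (\ref{adm}). There are $\mathcal O(\log(2\chi))$ such intervals. \QEDB

\subsection{The lower bound}
All hidden constants in this part are absolute. Let $n$ be the smallest even integer that is at least $4\sqrt\chi/\vartheta$, and let $m=2n$. Then $n\ge4$ and $m\le12\sqrt\chi/\vartheta\le6\sqrt\chi$. Put $b_0=1/(2\chi)\le1/8$. The hard instances are indexed by $b\in[b_0,1/4]$ and an angle $\alpha$.

Divide the agents into two clusters of size $n$. Give weight $b/n$ to each pair in different clusters, and weight $(\frac12-b)/(n-1)$ to each pair in the same cluster. Add weight $1/8$ along a perfect matching inside each cluster. Every weighted degree is $5/8$, so the rule (\ref{lin}) does not depend on $b$.

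The vectors that are constant on clusters give the eigenvalues $0$ and $2b$. The zero-sum vectors supported on one cluster give the eigenvalues
\[
\lambda'=\frac{n/2-b}{n-1}\in\big[\tfrac12,\tfrac23\big]\qquad\text{and}\qquad\lambda'+\tfrac14,
\]
with multiplicities $n/2-1$ and $n/2$ per cluster. The diagonal entries in (\ref{adm}) are at most $\sqrt\chi/n+\sqrt2\le\vartheta$. So every such network is admissible.

Let $Q=\mathrm{diag}(\kappa,1)$ and let $R_\alpha$ be the rotation by $\alpha$. In the first cluster take $(Q_i,q_i)=(Q,e_1)$, and in the second take $(R_\alpha QR_\alpha^\top,0)$. Then $w^\star=(Q+R_\alpha QR_\alpha^\top)^{-1}e_1$. With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, its second coordinate is
\begin{gather}
w_2^\star(\alpha)=-\frac{\frac12(\kappa-1)\sin2\alpha}{(\kappa+1)^2-(\kappa-1)^2\cos^2\alpha}=-\frac2{\kappa-1}\sum_{j\ge1}q^{2j}\sin2j\alpha.\label{sol}
\end{gather}

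Fix a method satisfying (\ref{hyp}). On each instance, the mean state obeys an equation $\dot s=Ms+\beta$. Let $\mathbf B$ be the block-diagonal matrix with blocks $\E B^\omega(Q_i)$, and let $x(s)$ be the stack of estimates in a state $s$.

\head{Lemma 7}. For each instance there are a subspace $\mathcal R$, containing $\beta$ and invariant under $M$, $\mathbf B$ and all $D_i$, and a Euclidean seminorm on $\mathcal R$ with $\|s\|^2=\sum_i\|D_is\|^2$, such that
\begin{gather*}
\|e^{tM}\|\le1+\sqrt{mt},\qquad\|M\|\le2m,\qquad\|\mathbf B\|\le64,\qquad|x(s)|\le m\|s\|,\qquad\|\beta\|^2\le4mnKT.
\end{gather*}

\head{Proof of Lemma 7}: Write the jump of agent $i$ as $M_i^\omega s+\beta_i^\omega$. Call a state reachable if some finite sequence of activations and coins of positive probability leads to it from zero. Let $\mathcal R_i$ be the span of the jumps of agent $i$ at reachable states, and let $\mathcal R=\bigoplus_i\mathcal R_i$. Each such jump is a difference of reachable states, so $\mathcal R$ is the affine hull of the reachable states. In particular, $\beta_i^\omega\in\mathcal R_i$ and $M_i^\omega\mathcal R\subseteq\mathcal R_i$.

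For the process started at $s$, let $U(s)=\int_0^\infty\E|x^t-\mathbf 1w^\star|^2dt$. By (\ref{hyp}), $U(0)\le nKT$. By the Markov property, $U$ is finite at every reachable state. It is the squared $L^2$ norm of an affine function of $s$, so it is a finite quadratic function on $\mathcal R$. Denote its quadratic part by $|s|_P^2$, and define
\[
\|s\|^2=\sum_i|D_is|_P^2,\qquad\text{so that}\qquad|s|_P\le\sqrt m\,\|s\|.
\]
Conditioning on the first activation gives
\begin{gather}
mU(s)=|x(s)-\mathbf 1w^\star|^2+\sum_i\E\,U(s+M_i^\omega s+\beta_i^\omega).\label{first}
\end{gather}
Comparing quadratic parts and applying Jensen's inequality to the coin, we get
\begin{gather}
\|Ms\|^2+|x(s)|^2\le-2\ip s{Ms}_P\qquad(s\in\mathcal R).\label{key}
\end{gather}
The right side is at most $2m\|s\|\|Ms\|$, which gives the bounds on $M$ and $x(s)$. Integrating (\ref{key}) along the flow gives $\int_0^\infty\|Me^{tM}s\|^2dt\le m\|s\|^2$, and Cauchy--Schwarz then bounds $e^{tM}$. The bound on $\beta$ follows from $|\beta_i^\omega|_P^2\le2U(\beta_i^\omega)+2U(0)$ and (\ref{first}) at $s=0$.

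It remains to bound $\mathbf B$. Fix a cluster, and let $A,B$ be its mean coefficients in (\ref{lin}). The symmetries of the instance act transitively on the cluster. So $\mathcal R_i=e_i\otimes\mathcal R_\circ$ for a common space $\mathcal R_\circ$, and $|a|_\circ:=|e_i\otimes a|_P$ is the same for all its agents.

Let $\lambda\in\{\lambda',\lambda'+\frac14\}$, and let $y$ range over an orthonormal basis of the corresponding zero-sum eigenvectors supported on the cluster. There are at least $n/4$ of them. For $a\in\mathcal R_\circ$ we have $M(y\otimes a)=y\otimes a'$ with $a'=(A+\lambda B)a$, and hence $a'\in\mathcal R_\circ$. Invariance of the trace gives $\sum_y|y\otimes a|_P^2\le n|a|_\circ^2$, and likewise for $a'$. Summing (\ref{key}) over $s=y\otimes a$ yields
\[
\tfrac n4|a'|_\circ^2\le2n|a|_\circ|a'|_\circ.
\]
So $A+\lambda B$ preserves $\mathcal R_\circ$ and has norm at most $8$ on it, for both values of $\lambda$. Subtracting, $B$ preserves $\mathcal R_\circ$ and has norm at most $64$. \QEDB

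\medskip
The next lemma limits how fast the mean estimate can acquire high frequencies in $\alpha$.

\head{Lemma 8}. On the instance $(b_0,\alpha)$, let $X_t(\alpha)$ be the second coordinate of $\E x_i^t$ for an agent $i$ in the first cluster. There are $\varrho\asymp m^{1/3}\chi^{-2/3}$ and $K'<\infty$ such that the Fourier coefficients of $X_t$ satisfy
\[
|\widehat X_t(N)|\le K'(1+t)^2e^{\varrho t}2^{-N}\qquad(t\ge0,\ N\ge0).
\]

\head{Proof of Lemma 8}: The mean state is constant on each cluster. Rotate the stored vectors of the second cluster by $R_\alpha^\top$. Let $A=\E A^\omega(Q)$, $B=\E B^\omega(Q)$ and $\mathbf R=I\otimes R_\alpha$. On the instance $(b,\alpha)$, the action of $M$ on cluster-constant states is then $\mathcal M(b,b)$, where
\[
\mathcal M(b',b)=\begin{bmatrix}A+b'B&-bB\mathbf R\\-bB\mathbf R^\top&A+b'B\end{bmatrix}.
\]
The vector $\beta$ is supported on the first cluster and does not depend on $b$ or $\alpha$. For \emph{complex} $b$, let $\varphi_t(b,\alpha)$ be the second coordinate of the first cluster's estimate in $e^{t\mathcal M(b_0,b)}\beta$. Then $\partial_tX_t=\varphi_t(b_0,\cdot)$. The function $\varphi_t$ is entire in $b$. It is also even in $b$, as one sees by changing the sign of the second cluster.

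Fix $\alpha$. We bound $\varphi_t$ on the boundary of the slit disc
\[
\mathbb D=\{|b|<\tfrac14\}\setminus\{b\in\R:|b|\ge b_0\}.
\]
Put $K_t=4m\sqrt{mnKT}\,(1+\sqrt{mt})$.

\emph{On the slits.} Let $b\in[b_0,\frac14]$ and use the seminorm of the instance $(b,\alpha)$. The difference $\mathcal M(b_0,b)-\mathcal M(b,b)=(b_0-b)\mathbf B$ has norm at most $\delta=64b$. For $\rho=4\delta+(4\delta)^{2/3}m^{1/3}$,
\[
\delta\int_0^\infty(1+\sqrt{mt})\,e^{-\rho t}dt\le\tfrac12.
\]
By Lemma 7 and Duhamel's formula, $\Lambda(t)=e^{-\rho t}\|e^{t\mathcal M(b_0,b)}\beta\|$ satisfies $\Lambda(t)\le(1+\sqrt{mt})\|\beta\|+\frac12\sup_{[0,t]}\Lambda$. Hence $\Lambda(t)\le2(1+\sqrt{mt})\|\beta\|$. Using evenness, we obtain on both slits
\[
|\varphi_t(b,\alpha)|\le K_t\exp\big(C_1m^{1/3}|b|^{2/3}t\big),
\]
with an absolute constant $C_1$.

\emph{On the circle.} Let $|b|=\frac14$ and use the complexified seminorm of the instance $(\frac14,\alpha)$. The off-diagonal part of $\mathcal M(\frac14,\frac14)$ has norm at most $2m$. So $\|\mathcal M(b_0,b)\|\le2m+16+4m\le8m$, and $|\varphi_t(b,\alpha)|\le K_te^{8mt}$.

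\emph{In the interior.} On $\mathbb D$, the number $\zeta=b_0^2-b^2$ avoids $(-\infty,0]$. With principal powers, the function
\[
\psi(b)=2C_1m^{1/3}\big(b_0^{2/3}+\mathrm{Re}\,\zeta^{1/3}\big)+8m\,\mathrm{Re}\big(8\zeta^{1/2}+16b^2\big)
\]
is harmonic on $\mathbb D$ and continuous on its closure. Since $\mathrm{Re}\,\zeta^{1/3}\ge\frac12|\zeta|^{1/3}$, its first term is at least $C_1m^{1/3}|b|^{2/3}$. Its second term is nonnegative on the slits. Since $\mathrm{Re}\,\zeta^{1/2}\ge|\mathrm{Im}\,b|$, at $b=\frac14e^{\mathrm i\phi}$ the second term is at least $8m(2|\sin\phi|+\cos2\phi)\ge8m$.

The maximum principle for the subharmonic function $\log|\varphi_t|-t\psi$ now gives $|\varphi_t|\le K_te^{t\psi}$ on the closed disc. For $|b|\le2b_0$,
\[
\psi(b)\lesssim m^{1/3}b_0^{2/3}+mb_0\lesssim m^{1/3}\chi^{-2/3},
\]
because $m\le6\sqrt\chi$. Thus $|\varphi_t(b,\alpha)|\le K_te^{\varrho t}$ for $|b|\le2b_0$ and all real $\alpha$, with $\varrho\asymp m^{1/3}\chi^{-2/3}$.

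Expand $\varphi_t(b,\alpha)=\sum_jb^j\varphi_{t,j}(\alpha)$. Each rotation in $\mathcal M(b_0,b)$ carries a factor $b$, so $\varphi_{t,j}$ is a trigonometric polynomial of degree at most $j$. Cauchy's estimate gives $b_0^j|\varphi_{t,j}|\le2^{-j}K_te^{\varrho t}$. Only the terms with $j\ge N$ contribute to the $N$-th Fourier coefficient of $\varphi_t(b_0,\cdot)$, which is therefore at most $2^{1-N}K_te^{\varrho t}$ in modulus. Integrate over time, using $X_0=0$. \QEDB

\head{Proof of Theorem 2}: By (\ref{hyp}), $|X_t(\alpha)-w_2^\star(\alpha)|\le\sqrt{nK}\,e^{-t/(2T)}$ for all $\alpha$. For even $N\ge2$, (\ref{sol}) and Lemma 8 give
\[
\frac{q^N}{\kappa-1}\le K'(1+t)^2e^{\varrho t}2^{-N}+\sqrt{nK}\,e^{-t/(2T)}.
\]
Take $t=N\log(4/3)/\varrho$ and let $N\to\infty$. The first term on the right is $(2/3)^N$ times a polynomial in $N$. It is negligible, because $q\ge5/7$. The second term therefore cannot decay faster than $q^N$, that is,
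\[
\frac{\log(4/3)}{2\varrho T}\le\log\frac1q\le\frac2{\sqrt\kappa-1}.
\]
Since $m\le12\sqrt\chi/\vartheta$, we conclude that $T\gtrsim\sqrt\kappa\,\chi^{2/3}m^{-1/3}\gtrsim\sqrt{\kappa\chi}\,\vartheta^{1/3}$. \QEDB

\end{document}
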